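# Eliminating the duality gap of the extended trust-region subproblem with any number of cuts by a dimension-free number of subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function over the unit ball with $m$ linear cuts. Its semidefinite relaxation with second-order-cone constraints may have a gap once two cuts intersect. We prove that, for every feasible instance, the gap is eliminated exactly by covering the feasible region with at most $\lfloor \mathrm e\, m!\rfloor$ polyhedra. The polyhedra depend on the objective, but the bound depends only on $m$, and no regularity assumption is needed. We then prove a piecewise S-lemma for two arbitrary quadratic forms on a polyhedral cone. It gives the bound $2^{O(m\log m)}$ for every quadratic program with finite optimal value whose $m$ constraint Hessians are real multiples of one matrix. Examples show that more than $1.09^m$ polyhedra can be necessary, and that for two ellipsoids in $\mathbb R^3$ every finite cover can leave a gap.

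**Keywords.** Extended trust-region subproblem, second-order-cone reformulation, duality gap, S-lemma, CDT problem.

**2020 Mathematics Subject Classification.** 90C20, 90C22, 90C26.

## 1. Introduction

This paper concerns the extended trust-region subproblem

$$
(\mathrm{ETR}_m)\qquad \min\ d^TQ_0d+2b_0^Td\quad\text{s.t.}\quad \|d\|^2\le 1,\quad b_i^Td+c_i\ge 0\ \ (i=1,\dots,m),
$$

where $d\in\mathbb R^n$ and $Q_0$ is any symmetric matrix. Its semidefinite relaxation can be strengthened by multiplying the cuts with each other and with the second-order-cone (SOC) form of the ball. Following [17], we call the resulting model SDPR-SOCR.

Sturm and Zhang [16] proved that SDPR-SOCR is exact for $m=1$. Ye and Zhang [18] and Burer and Anstreicher [8] treated special positions of two cuts. Burer and Yang [10] proved exactness whenever no two cuts meet in the ball. Two intersecting cuts can produce a gap [8], and Yuan et al. [19] characterized when they do. For fixed $m$, the problem can still be solved in polynomial time by enumerating faces [4], and branch-and-bound methods are given in [3, 11].

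A natural remedy for the gap is to divide the feasible region and relax each piece. For the Celis–Dennis–Tapia (CDT) problem, which has two ellipsoidal constraints, Yuan et al. [20] eliminated the gap in this way when $n=2$ and in some other special cases. Kelly et al. [13] did so for two balls; see also [7]. Branching rules and stronger relaxations for two ellipsoids are studied in [2, 9]. Subdivisions also certify strictly copositive matrices [6] and positive definite forms [1], but the bounds there deteriorate as the minimum approaches zero.

Our starting point is the work of Wang [17] on $(\mathrm{ETR}_2)$. It shows that every hyperplane dividing the wedge between the cuts strictly narrows a positive gap, and that the best such hyperplane may fail to close it. Repeated division gives a convergent sequence of bounds, and a few divisions sufficed in all experiments. This raises two questions. Can finitely many pieces always remove the gap exactly? Can their number be bounded independently of the dimension and the data?

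We answer both questions for every $m$, and we show where the method stops working.

1. For every feasible instance of $(\mathrm{ETR}_m)$, at most $\lfloor \mathrm e\,m!\rfloor$ pieces eliminate the gap. Each is obtained by adding at most $2m$ cuts (Theorem 7).
2. If two quadratic forms are never both negative on a polyhedral cone, then the cone is covered by boundedly many cones, on each of which a convex combination of the forms has a quadratic certificate of nonnegativity (Theorem 12).
3. Consequently, $2^{O(m\log m)}$ pieces suffice for every quadratic program with finite optimal value whose $m$ constraint Hessians are real multiples of one matrix (Theorem 13). This includes indefinite constraints, equalities, and intersections of balls and complements of balls.
4. Exponentially many pieces can be necessary (Theorem 15). With two nonproportional Hessians, finitely many pieces can fail, already for a CDT problem with $n=3$ (Theorem 16).

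We know of no earlier finite bound for $(\mathrm{ETR}_m)$ that holds for all $m$. Our hyperplanes depend on the objective and the optimal value, and they need not be combinations of the given cuts. In particular, we do not prove finite termination of the specific algorithm in [17].

The proofs use two familiar ideas. One is the connectedness argument behind Yuan's lemma [21]. The other is passing to the boundary of a polyhedron along a line, as in [15]. The main new step is to move along an eigenvector of the pencil formed by the objective and the constraint. Such a move does not increase either of two suitably chosen forms, and it removes one cut.

Throughout, $A\bullet B=\operatorname{tr}AB$, and $h(x,y)$ is the symmetric bilinear form of a quadratic form $h$. A *cone* is a polyhedral cone in a finite-dimensional real space $V$. It is *solid* if it has interior points. The *rank* of a system of linear inequalities is the dimension of the span of its linear forms.

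## 2. Main theoretical results

### 2.1. Some preliminary knowledge

Consider the quadratic program

$$
(\mathrm{QP})\qquad \min\ q_0(d)\quad\text{s.t.}\quad q_i(d)\le0\ \ (i=1,\dots,m),
$$

with feasible region $\Omega$ and finite optimal value $v^*$. The *homogenization* of $q_i$ is the quadratic form $x^TM_ix$ in $x=(x_0,\dots,x_n)$ that equals $q_i(d)$ at $x=(1,d)$.

Let $\Pi=\{d: a_i^T(1,d)\ge0,\ i=1,\dots,s\}$ be a polyhedron, and put $a_0=(1,0,\dots,0)$. We associate with $\Pi$ the cone $C_\Pi=\{x:a_i^Tx\ge0,\ i=0,\dots,s\}$ and the relaxation

$$
\begin{aligned}
(\mathrm{SP}(\Pi))\qquad \min\ &M_0\bullet X\\
\text{s.t. }\ &M_i\bullet X\le0\quad(i=1,\dots,m),\\
&a_i^TXa_j\ge0\quad(0\le i,j\le s),\\
&X_{00}=1,\quad X\succeq0 .
\end{aligned}
$$

Its value is denoted by $v_R(\Pi)$. For a ball constraint, adding $Xa_i\in\mathrm{SOC}$ for all $i$ gives SDPR-SOCR. A still stronger relaxation imposes $a^TXb\ge0$ for all affine functions $a,b$ that are nonnegative on $\Omega\cap\Pi$. Its value is denoted by $v_S(\Pi)$.

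A finite family of polyhedra covering $\Omega$ *eliminates the gap* of a relaxation if the least of its values on these polyhedra equals $v^*$. That least value never exceeds $v^*$. We prove our positive results for $v_R$ and our negative results for $v_S$, so all of them apply to SDPR-SOCR.

For a cone $D$, let $\mathcal K(D)$ be the set of quadratic forms whose restriction to $\operatorname{span}D$ is a sum of squares of linear forms and of products of two linear forms nonnegative on $D$. Shrinking $D$ enlarges $\mathcal K(D)$. Given quadratic forms $f,g$, write

$$
k_\theta=(1-\theta)g+\theta f\qquad(0\le\theta\le1).
$$

We say that $D$ is *certified* for $(f,g)$ if $k_\theta\in\mathcal K(D)$ for some $\theta\in[0,1]$.

**Lemma 1.** *Let $f$ be the homogenization of $q_0-v^*$. Let $g$ be zero or a positive multiple of the homogenization of a constraint. If $k_\theta\in\mathcal K(C_\Pi)$ with $\theta>0$, then $v_R(\Pi)\ge v^*$.*

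**Proof.** Let $X$ be feasible. By Farkas' lemma, $a^TXb\ge0$ whenever $a,b$ are nonnegative on $C_\Pi$. If $a$ vanishes on $C_\Pi$, then $-a^TXa\ge0$, so $Xa=0$. Thus the range of $X$ lies in $\operatorname{span}C_\Pi$, and $k_\theta\bullet X\ge0$. Since $g\bullet X\le0$, we obtain $f\bullet X\ge0$. □

**Lemma 2.** *Let $w\ne0$ be a linear form, and let $f,g$ be positive semidefinite on $\ker w$. If $\max\{f,g\}\ge0$ on a solid cone $D\subseteq\{w\ge0\}$, then $D$ is certified.*

**Proof.** On the polyhedron $D\cap\{w=1\}$, the functions $f,g$ are convex and never both negative. By convex separation, some $h=k_\theta$ is nonnegative there. It attains its minimum at a point $\bar x$, by the Frank–Wolfe theorem [12]. The optimality condition gives $h(\bar x,x)\ge h(\bar x)w(x)\ge0$ on $D$. Hence

$$
h(x)=h\big(x-w(x)\bar x\big)+w(x)\big[2h(\bar x,x)-h(\bar x)w(x)\big]
$$

is a positive semidefinite form plus a product of linear forms nonnegative on $D$. □

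A pair $(f,g)$ is *generic on $V$* if the binary form $\det(sf+tg)$ is nonzero and has no repeated factor. It is *generic for* linear forms $a_1,\dots,a_m$ if it is generic on every subspace $\bigcap_{i\in S}\ker a_i$, including $V$. The other pairs lie in a proper algebraic subset. So any pair can be made generic by adding arbitrarily small positive definite forms to $f$ and $g$.

The next lemma is a standard canonical form; see [14].

**Lemma 3.** *If $(f,g)$ is generic on $V$, then $V$ is a direct sum of lines and planes that are mutually orthogonal for both forms. Each plane has a complex coordinate $z$ in which $f=\operatorname{Re}(\xi z^2)$ and $g=\operatorname{Re}(\eta z^2)$, with $\xi,\eta$ linearly independent over $\mathbb R$.*

**Proof.** After changing the basis of the pencil, we may assume that $g$ is nonsingular. Then $g^{-1}f$ has distinct eigenvalues, and its eigenvectors are orthogonal for the complex bilinear extensions of both forms. A real eigenvector spans a line. An eigenvector $y$ with a nonreal eigenvalue gives the plane $\{zy+\bar z\bar y\}$. There $\xi=2f(y,y)$ and $\eta=2g(y,y)\ne0$, and $\xi/\eta$ is that eigenvalue. □

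We shall use the following observation repeatedly. If finitely many closed cones cover a solid cone apart from finitely many hyperplanes, then they cover all of it. Cones that are not solid can therefore be discarded from a cover of a solid cone.

**Lemma 4.** *Let $C$ be a solid cone and let $(f^\nu,g^\nu)\to(f,g)$. Suppose that, for each $\nu$, $C$ is covered by at most $N$ solid cones certified for $(f^\nu,g^\nu)$, each given by at most $M$ inequalities of rank at most $\rho$. Then the same holds for $(f,g)$.*

**Proof.** Normalize the defining linear forms to have unit length. Pass to a subsequence along which the numbers of cones and inequalities are constant, and the linear forms and the parameters $\theta$ converge. Each point of $C$ belongs infinitely often to the cone with some fixed index. Hence the limit cones cover $C$. Ranks do not increase in the limit. Discard the limit cones that are not solid.

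Let $D=\{x:a_i(x)\ge0\text{ for all }i\}$ be a remaining cone. By Farkas' lemma, the corresponding certificates have the form

$$
k^\nu=S^\nu+\sum_{i,j}\mu^\nu_{ij}a^\nu_ia^\nu_j,\qquad S^\nu\succeq0,\quad\mu^\nu_{ij}\ge0 .
$$

On a small closed ball in the interior of $D$, all $a_i^\nu$ are bounded below by a positive constant for large $\nu$. All terms are nonnegative there, and their sum is bounded. Thus $S^\nu$ and $\mu^\nu$ are bounded, and a subsequential limit certifies $D$. □

### 2.2. Eliminating the SDPR-SOCR gap of $(\mathrm{ETR}_m)$

We first find the member of the pencil that will replace the ball in the induction.

**Lemma 5.** *Let $(f,g)$ be generic on $V$. Suppose that $g$ is positive definite on a hyperplane and takes a negative value. Then there are a hyperplane $H$ and $\theta\in(0,1]$ such that $g$ is positive definite on $H$ and $k=k_\theta$ is positive semidefinite on $H$. Moreover, if $\theta<1$, then the kernel of $k|_H$ is spanned by a vector $u$ with*

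$$
k(u,\cdot)=0\ \text{ on }V,\qquad f(u)<0 .
$$

**Proof.** The form $g$ is nonsingular and has exactly one negative square. So all summands in Lemma 3 but one are lines on which $g$ is positive. If the exceptional summand is a plane, it contains a line on which both $f$ and $g$ are positive, because $\xi,\eta$ are independent. Let $H$ be the sum of the nonexceptional lines and of this extra line, if there is one. Both forms are diagonal on $H$.

Take the largest $\theta\in[0,1]$ for which $k_\theta|_H\succeq0$. It is positive. If $\theta<1$, then $k_\theta$ vanishes on one of the lines, spanned by $u$, and $f(u)<0$. This cannot be the extra line, so $k_\theta(u,\cdot)=0$ on $V$. There is only one such line, since the roots of the determinant are simple. □

Put $N_0=1$ and $N_m=mN_{m-1}+1$. Then $N_m=m!\sum_{j=0}^m1/j!=\lfloor \mathrm e\,m!\rfloor$ for $m\ge1$.

**Proposition 6.** *Let $C=\{x\in V: a_1(x),\dots,a_m(x),w(x)\ge0\}$ be a solid cone. Suppose that $(f,g)$ is generic for $a_1,\dots,a_m$, that $g$ is positive definite on $\ker w$, and that $\max\{f,g\}\ge0$ on $C$. Then $C$ is covered by at most $N_m$ solid certified cones, each given by at most $2m$ inequalities.*

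**Proof.** We use induction on $m$. If $m=0$, then $\max\{f,g\}\ge0$ on $V$ by symmetry. Yuan's lemma [21] states that some $k_\theta$ is then positive semidefinite, so $V$ is certified. The space $V$ is also certified if $g\succeq0$.

In the remaining case, take $H=\ker w'$, $\theta$ and $k$ from Lemma 5. The set $\Gamma=\{g<0,\ w>0\}$ is convex, and $w'$ has no zero on it. Choose the sign of $w'$ so that $w'>0$ on $\Gamma$. Since $\{g<0\}=\Gamma\cup(-\Gamma)$, we have $g\ge0$ on

$$
E=\{w\ge0,\ w'\le0\}.
$$

If $E$ is solid, it is certified by Lemma 2 applied to $(g,g)$. The rest of $C$ lies in

$$
C'=\{x:a_1(x),\dots,a_m(x),w'(x)\ge0\},
$$

which we may assume to be solid. A point of $C'$ with $g<0$ lies in $\Gamma$, and hence in $C$. Thus $\max\{f,g\}\ge0$ on $C'$. It remains to cover $C'$ by at most $mN_{m-1}$ cones.

*Case 1: $\max\{k,g\}\ge0$ on $C'$.* By Lemma 2, $C'$ itself is certified. It has $m+1\le2m$ inequalities.

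*Case 2: some $x^\circ\in C'$ has $k(x^\circ)<0$ and $g(x^\circ)<0$.* Then $f(x^\circ)\ge0$, so $\theta<1$ and the vector $u$ of Lemma 5 exists.

Consider $\mathcal N=\{x\in C':k(x)<0\}$. This set is convex, because $k$ is positive semidefinite on $\ker w'$. The function $f-g$ has no zero on $\mathcal N$, since at such a zero $f=g=k<0$. It is positive at $x^\circ$, so it is positive throughout $\mathcal N$. Therefore $g\le k<0$ on $\mathcal N$, which forces $f\ge0$ there. We have proved that

$$
\max\{f,k\}\ge0\quad\text{on }C'. \tag{1}
$$

Along the line $x^\circ+tu$, the functions $k$ and $w'$ are constant, while $f\to-\infty$ in both directions. By (1), the line leaves $C'$ in both directions. So the numbers $a_i(u)$ take both signs.

For each $i$ with $a_i(u)\ne0$, choose $u_i\in\{u,-u\}$ with $a_i(u_i)<0$, and define

$$
t_i(x)=-\frac{a_i(x)}{a_i(u_i)},\qquad \pi_i(x)=x+t_i(x)u_i,\qquad C_i=C'\cap\ker a_i .
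$$

On $\ker a_i$, the pair $(f,k)$ is generic for the other $m-1$ cuts, because it spans the same pencil as $(f,g)$. The form $k$ is positive definite on $\ker a_i\cap\ker w'$, because $u\notin\ker a_i$. By (1), the induction hypothesis applies to $(f,k)$ on $C_i$ whenever $C_i$ is solid in $\ker a_i$.

For each of the resulting cones $D'$, at most $N_{m-1}$ in number, put

$$
D=\{x:\ t_i(x)\ge0,\ \ f(u_i,x)\le0,\ \ \pi_i(x)\in D'\}. \tag{2}
$$

This cone has at most $2m$ inequalities. If $h=(1-\tau)k+\tau f\in\mathcal K(D')$, then $k(u,\cdot)=0$ gives

$$
h(x)=h(\pi_i(x))+2\tau\,t_i(x)\big(-f(u_i,x)\big)+\tau\big(-f(u)\big)t_i(x)^2 .
$$

Hence $h\in\mathcal K(D)$, and $D$ is certified for $(f,g)$.

Finally, let $x\in C'$. Choose the direction $\pm u$ in which the derivative of $f$ at $x$ is nonpositive, and follow it until it is about to leave $C'$. This gives an index $i$ with $f(u_i,x)\le0$ and $\pi_i(x)\in C_i$. If $C_i$ is not solid in $\ker a_i$, such points $x$ lie in a hyperplane. Thus the solid cones among (2) cover $C'$. □

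**Theorem 7.** *Suppose that $(\mathrm{ETR}_m)$ is feasible and $m\ge1$. Let $P$ be the polyhedron defined by its cuts. Then $P$ is the union of at most $\lfloor \mathrm e\,m!\rfloor$ polyhedra $\Pi_j$, each obtained from $P$ by adding at most $2m$ linear inequalities, such that*

$$
\min_j v_R(\Pi_j)=v^*.
$$

*In particular, these polyhedra eliminate the SDPR-SOCR gap.*

**Proof.** Work in $V=\operatorname{span}C_P$, with $w=x_0$. Let $f$ be the homogenization of $q_0-v^*$, and let $g=x_1^2+\dots+x_n^2-x_0^2$. Then $\max\{f,g\}\ge0$ on $C_P$, and $g$ is positive definite on $\ker w$. Both properties survive the addition of positive definite forms. Proposition 6 and Lemma 4 therefore cover $C_P$ by at most $N_m$ cones $D_j$, each with at most $2m$ inequalities, such that $k_{\theta_j}\in\mathcal K(D_j)$.

Put $\Pi_j=\{d\in P:(1,d)\in D_j\}$. If $\theta_j>0$, Lemma 1 gives $v_R(\Pi_j)\ge v^*$.

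If $\theta_j=0$, then $\|d\|\ge1$ on $\Pi_j$. Any feasible matrix $X=\begin{pmatrix}1&d^T\\ d&Y\end{pmatrix}$ has $d\in\Pi_j$, and so

$$
1\ge\operatorname{tr}Y\ge\|d\|^2\ge1 .
$$

Since $Y\succeq dd^T$, it follows that $Y=dd^T$ and $d\in\Omega$. Again $v_R(\Pi_j)\ge v^*$. □

**Remark 8.** Shrinking a polyhedron can only increase $v_R$. Branching successively on all the hyperplanes in Theorem 7 therefore eliminates the gap with an ordinary binary tree whose depth is bounded in terms of $m$ alone.

The dependence on the objective cannot be removed. Let $P$ be a full-dimensional simplex inside the unit ball of $\mathbb R^4$. If one finite family gave $\min_jv_R(\Pi_j)=v^*$ for all objectives, then $\operatorname{conv}\{(1,d)(1,d)^T:d\in P\}$ would be the convex hull of finitely many compact spectrahedra. By duality, the cone of $5\times5$ copositive matrices would be a projection of a spectrahedron. This is false [5].

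### 2.3. Eliminating the gap for constraints with a common Hessian

For an indefinite constraint, the set $\mathcal N$ above need not be connected, and the pencil need not have a real eigenvector. We therefore treat short intervals of multipliers separately and then combine the results.

A *descent set* for forms $h_1,h_2$ on $V$ is a set $U$ of at most four nonzero vectors with these two properties:

- $h_1(u)\le0$ and $h_2(u)\le0$ for every $u\in U$;
- for every $x\in V$, some $u\in U$ satisfies $h_1(u,x)\le0$ and $h_2(u,x)\le0$.

Both forms are then nonincreasing along the ray $x+tu$, $t\ge0$.

**Lemma 9.** *If $(f,g)$ is generic on $V$, then $[0,1]$ is a union of at most three closed intervals with the following property. For any $\alpha,\beta$ in the same interval, the forms $k_\alpha,k_\beta$ are both positive semidefinite or have a descent set.*

**Proof.** Suppose first that Lemma 3 gives a plane. On it, $k_\theta=\operatorname{Re}(c_\theta z^2)$, where $c_\theta$ runs through a segment not containing $0$. Divide $[0,1]$ into three intervals on each of which $\arg c_\theta$ varies by at most $\pi/3$. For one such interval, rotate $z$ so that $|\arg c_\theta|\le\pi/6$.

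Let $U$ consist of the unit complex numbers with arguments $\pm\pi/3$ and $\pm2\pi/3$. Then $k_\theta(u)=\operatorname{Re}(c_\theta u^2)\le0$ for $u\in U$. Consecutive arguments in $U$ differ by at most $2\pi/3$. So if $x$ has component $z\ne0$ in the plane, some $u\in U$ has $\arg(uz)\in[2\pi/3,4\pi/3]$. For this $u$, we get $k_\theta(u,x)=\operatorname{Re}(c_\theta uz)\le0$ throughout the interval. If $z=0$, any $u\in U$ will do.

Now suppose that all summands are lines. For a line spanned by $u$, the set $\{\theta\in[0,1]:k_\theta(u)\le0\}$ is empty or is a closed interval containing $0$ or $1$. On this interval, $\{u,-u\}$ is a descent set, because $k_\theta(u,x)$ is $k_\theta(u)$ times the $u$-coordinate of $x$. Take the longest such interval containing $0$ and the longest containing $1$, when they exist. On the closure of what remains, $k_\theta\succeq0$. □

Let a cone be given by $m$ inequalities of rank at most $\rho$, where $1\le\rho\le m$. It has at most $(m+1)^\rho$ faces, since each face is determined by at most $\rho$ of the inequalities.

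We call a cover of this cone *small* if it has $(m+1)^{O(\rho)}$ members, each a cone given by $(m+1)^{O(1)}$ inequalities of rank $O(\rho)$. All implied constants are absolute. Replacing each member of a small cover by a small cover of that member again gives a small cover.

**Lemma 10.** *Let $C=\{a_1,\dots,a_m\ge0\}$. Suppose that, on the span of each face $F$, the forms $h_1,h_2$ are both positive semidefinite or have a descent set $U_F$. Then $C$ has a small cover by cones $D\subseteq C$, each satisfying one of the following.*

*(i) $h_1,h_2\in\mathcal K(D)$.*

*(ii) There is a vector $u\in C$, belonging to some $U_F$, such that every $x\in D$ starts a polygonal path in $C$ that ends with a ray of direction $u$. Both forms are nonincreasing along this path.*

**Proof.** Start with $x^0=x$ and $F_0=C$. Given $x^j\in F_j$, stop if both forms are positive semidefinite on $\operatorname{span}F_j$. Otherwise choose $u^j\in U_{F_j}$ with

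$$
h_1(u^j,x^j)\le0,\qquad h_2(u^j,x^j)\le0. \tag{3}
$$

If $u^j\in C$, follow the ray in this direction and stop. If not, the ray leaves $C$ at a point

$$
x^{j+1}=x^j+t_ju^j,\qquad t_j=-a_i(x^j)/a_i(u^j),
$$

for some $i$ with $a_i(u^j)<0$. Continue in the proper face $F_{j+1}=F_j\cap\ker a_i$.

There are at most $\rho$ passages to a proper face. So there are at most $(4m+4)^{\rho+1}$ complete sequences of choices. For a fixed sequence, the points $x^j$ are linear functions of $x$. Let $D$ be the cone defined by (3) and by $x^j\in C$, at all steps of the sequence. These cones cover $C$, and each has at most $(m+2)(\rho+1)$ inequalities. By induction, every $t_j$ is a linear combination of $a_1(x),\dots,a_m(x)$. The inequalities therefore have rank at most $\rho+2(\rho+1)$.

A sequence that ends with a ray gives (ii). For any other sequence, sum the identities

$$
h(x^j)=h(x^{j+1})+2t_j\big(-h(u^j,x^j)\big)+\big(-h(u^j)\big)t_j^2\qquad(h=h_1,h_2).
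$$

Since both forms are positive semidefinite on the span of the last face, this gives (i). □

For a single form $h_1=h_2=h$, the hypothesis of Lemma 10 always holds. On a face span where $h$ is not positive semidefinite, take $U_F=\{u,-u\}$ with $h(u)<0$. If $h\ge0$ on $C$, this choice rules out (ii). We obtain the following.

**Corollary 11.** *If $h\ge0$ on a cone $C$, then $C$ has a small cover by cones $D\subseteq C$ with $h\in\mathcal K(D)$.*

**Theorem 12 (piecewise S-lemma).** *Let $f,g$ be arbitrary quadratic forms. Let $C$ be a cone given by $m$ inequalities of rank at most $\rho$, where $1\le\rho\le m$. Then $\max\{f,g\}\ge0$ on $C$ if and only if $C$ has a small cover by certified cones. In particular, $(m+1)^{O(\rho)}$ cones suffice in every dimension.*

**Proof.** A certified cover clearly implies $\max\{f,g\}\ge0$ on $C$. For the converse, work in $\operatorname{span}C$. By Lemma 4, we may assume that the pair is generic for the inequalities of $C$, and that $\max\{f,g\}>0$ on $C\setminus\{0\}$. Then

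$$
f(x)\ne g(x)\quad\text{whenever }x\in C\setminus\{0\}\text{ and }k_\theta(x)\le0\text{ for some }\theta\in[0,1]. \tag{4}
$$

Apply Lemma 9 to the span of every face, and collect all interval endpoints. This gives $0=\theta_0<\dots<\theta_L=1$ with $L\le2(m+1)^\rho+1$. For $0\le l\le L$, define

$$
A_l=\{x\in C:k_{\theta_l}(x)<0,\ f(x)>g(x)\},\qquad
B_l=\{x\in C:k_{\theta_l}(x)<0,\ f(x)<g(x)\}.
$$

By (4), $A_l\cup B_l$ is the set where $k_{\theta_l}<0$ on $C$. Also, $B_0$ and $A_L$ are empty.

For $1\le l\le L$, let $\mathcal D_l$ be the cover that Lemma 10 gives for $k_{\theta_{l-1}},k_{\theta_l}$. We claim that

$$
\text{every }D\in\mathcal D_l\text{ is disjoint from }A_{l-1}\text{ or from }B_l. \tag{5}
$$

In case (i), it is disjoint from both. In case (ii), (4) gives $f(u)\ne g(u)$.

Suppose that $f(u)>g(u)$, and let $x\in D$ have $k_{\theta_l}(x)<0$. This form stays negative along the path from $x$. By (4), the sign of $f-g$ is constant along the path. It is positive far out on the final ray, so it is positive at $x$. Thus $D\cap B_l=\emptyset$. If $f(u)<g(u)$, the same argument with $k_{\theta_{l-1}}$ gives $D\cap A_{l-1}=\emptyset$. This proves (5).

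Put $\mathcal D_0=\mathcal D_{L+1}=\{C\}$. Given $x\in C$, choose a cone $D_l\in\mathcal D_l$ containing $x$, for each $l$. Let $l\le L$ be the largest index with $D_l\cap B_l=\emptyset$. It exists because $B_0=\emptyset$. Then $D_{l+1}\cap A_l=\emptyset$, by (5) if $l<L$ and trivially if $l=L$. Consequently,

$$
k_{\theta_l}\ge0\quad\text{on }D_l\cap D_{l+1}.
$$

Each of these intersections involves only two consecutive covers. There are at most $(L+1)\max_l|\mathcal D_l|^2$ of them, so they form a small cover of $C$. Apply Corollary 11 to each, and discard the cones that are not solid. □

**Theorem 13.** *Suppose that $(\mathrm{QP})$ has a finite optimal value, and that the Hessians of $q_1,\dots,q_m$ are real multiples of one matrix. Put*

$$
r=\dim\operatorname{span}\{1,q_1,\dots,q_m\}\le m+1 .
$$

*Then $\Omega$ is covered by $(m+2)^{O(r)}$ polyhedra $\Pi_j$ with $\min_jv_R(\Pi_j)=v^*$. The implied constant is absolute.*

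The multiples may be zero or negative. We assume neither convexity, boundedness, a Slater point, nor attainment of the minimum. Some of the polyhedra may be of lower dimension.

**Proof.** After positive scaling, each nonlinear constraint reads

$$
Q+\ell_i\le0\ \ (i\in I)\qquad\text{or}\qquad Q+\ell_j\ge0\ \ (j\in J),
$$

where $Q$ is a fixed quadratic form and the $\ell$'s are affine.

Cover $\Omega$ by at most $(m+1)^2$ nonempty polyhedra $P$ with the following properties. The linear constraints hold on $P$. A fixed $\ell_i$ is the largest in $I$, a fixed $\ell_j$ is the smallest in $J$, and $\ell_i\le\ell_j$. Conditions involving an empty index set are omitted. The cone $C=C_P$ has at most $m+1$ inequalities, of rank at most $r$.

Let $f,g_1,g_2$ be the homogenizations of $q_0-v^*$, $Q+\ell_i$ and $-Q-\ell_j$. Set $g_1$ or $g_2$ equal to zero if its index set is empty. The sets $\{g_1>0\}$ and $\{g_2>0\}$ are disjoint in $C$, and together they cover

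$$
W=\{x\in C:x_0>0,\ f(x)<0\}.
$$

Apply Lemma 10 to the single form $f$, with $f(u)<0$ for all chosen directions. Discard cones having no point with $x_0>0$. Cones of type (i) are handled by Lemma 1.

Let $D$ be of type (ii). Each point of $D\cap W$ is joined to $u$ by a path in $C\cap\{f<0\}$: follow the given path, and rescale its final ray so that it converges to $u$. Hence any two points of $D\cap W$ are joined in $C\cap\{f<0\}$. Shifting the joining path by a small vector of $C$ with $x_0>0$ shows that they are joined in $W$. So, for one $g\in\{g_1,g_2\}$,

$$
x\in D,\quad x_0>0,\quad g(x)\le0\quad\Longrightarrow\quad f(x)\ge0. \tag{6}
$$

By continuity, $\max\{f,g\}\ge0$ on $D$. Apply Theorem 12 and intersect the resulting cones with $D$. Those certified with $\theta>0$ are handled by Lemma 1.

It remains to treat a cone $D'\subseteq D$ certified with $\theta=0$. Here $g\ge0$ on $D'$, so the feasible points in $D'$ are zeros of $g$. A zero in the relative interior of a face $F$ is a local minimizer of $g$ on $\operatorname{span}F$. Thus the zeros form the union of the cones

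$$
Z_F=D'\cap\ker\big(g|_{\operatorname{span}F}\big),
$$

one for each face. Discard those having no point with $x_0>0$. By (6) and continuity, $f\ge0$ on the others. Apply Corollary 11 within the span of each, and then Lemma 1.

We have refined a bounded number of times, each time by a small cover or by the set of faces. The total number of polyhedra is therefore $(m+2)^{O(r)}$. □

## 3. An algorithm and examples

### 3.1. An algorithm for constructing the pieces

For generic data, the proof of Proposition 6 is the following recursive procedure.

**Algorithm 1.**

*Input:* Forms $f,g,w,a_1,\dots,a_m$ satisfying the assumptions of Proposition 6.

*Output:* A certified cover of $C$. Cones that are not solid are discarded at every step.

*Step 1.* If $m=0$ or $g\succeq0$, output $V$ and stop.

*Step 2.* Compute $w'$, $k$ and, if $\theta<1$, the vector $u$ of Lemma 5. Choose the sign of $w'$ as in Proposition 6, and output $\{w\ge0,\ w'\le0\}$.

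*Step 3.* Test whether the convex system $x\in C'$, $w'(x)=1$, $k(x)<0$, $g(x)<0$ has a solution. If it has none, output $C'$ and stop.

*Step 4.* For each $i$ with $a_i(u)\ne0$, call the algorithm on $\ker a_i$ with $f,k,w'$ and the remaining cuts. Output the cones (2).

All eigenvalue computations concern restrictions of one pencil, so at most $2^m$ distinct generalized eigenvalue problems occur. The procedure builds a certificate for a given valid bound, which enters through $f$. For nongeneric data, the cover is obtained through the limit in Lemma 4. We do not claim a faster way of computing $v^*$ than [4].

### 3.2. Instances that need many pieces

The two negative results use the following form of duality.

**Lemma 14.** *Let $T\subseteq\Omega\cap\Pi$ be a nonempty compact convex set. If $v_S(\Pi)\ge v^*$, then on the affine hull of $T$ we have*

$$
q_0-v^*=\sum_l s_l^2+\sum_l a_lb_l-\sum_i\mu_iq_i, \tag{7}
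$$

*where the sums are finite, $\mu_i\ge0$, the functions $s_l,a_l,b_l$ are affine, and $a_l,b_l\ge0$ on $T$.*

**Proof.** The right-hand sides of (7) form a convex cone $\mathcal G$ of functions on $\operatorname{aff}T$. Normalizing the affine factors shows that $\mathcal G$ is generated by a compact set of nonzero functions, all nonnegative on $T$. Each has a positive integral over $T$, for Lebesgue measure on $\operatorname{aff}T$. Hence $\mathcal G$ is closed.

If $q_0-v^*\notin\mathcal G$, some linear functional $\Lambda$ is nonnegative on $\mathcal G$ and negative at $q_0-v^*$. After adding a small multiple of the integral and scaling, we may assume $\Lambda(1)=1$. Then $X=\Lambda\big((1,d)(1,d)^T\big)$ is feasible for the relaxation defining $v_S(\Pi)$, and its value is less than $v^*$. This is a contradiction. □

**Theorem 15.** *For all integers $p\ge5$ and $s\ge1$, there is an instance of $(\mathrm{ETR}_m)$ with $m=ps$ and $n=2s$ for which every cover eliminating the gap of $v_S$ has at least $(p/4)^s$ members. For $p=11$, this exceeds $1.09^m$.*

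**Proof.** Let the cuts define the product of $s$ regular $p$-gons, each centered at the origin with circumradius $1/(2\sqrt s)$. Take $q_0=-\|d\|^2$. The optimal solutions are the $p^s$ vertices, and $v^*=-1/4$.

Suppose that $v_S(\Pi)\ge v^*$. We claim that a set $Z\subseteq\Pi$ of optimal solutions with affine dimension $j$ has at most $2^j$ points. This is clear for $j=0$.

For $j\ge1$, apply Lemma 14 to $T=\operatorname{conv}Z$, counting the cuts among the products $a_lb_l$. Every term of (7) vanishes on $Z$. So the squares vanish on $\operatorname{aff}Z$, and the ball has multiplier zero. Since $1/4-\|d\|^2$ is not identically zero on $\operatorname{aff}Z$, some product $a_lb_l$ is not identically zero there. Hence $Z$ lies in two proper affine subspaces of $\operatorname{aff}Z$. Induction proves the claim.

Each member of the cover therefore contains at most $4^s$ of the $p^s$ optimal solutions. □

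In these instances $r=2s+2$. When $m\ge r^2$, the lower bound is at least $m^{r/16}$. In this range, Theorem 13 is optimal up to the constant in the exponent.

### 3.3. A CDT problem for which finitely many pieces do not suffice

In $\mathbb R^3$, put

$$
q_1=\|d\|^2-d_2,\qquad q_2=\|d\|^2+d_1d_2-d_2-d_3,\qquad q_0=d_2^2-d_1d_3-q_1-q_2 .
$$

The constraint $q_1\le0$ defines a ball and $q_2\le0$ defines an ellipsoid. The point $(0,1/2,0)$ is strictly feasible.

**Theorem 16.** *This problem has optimal value $0$, attained only at the origin. Every finite cover of its feasible region by polyhedra has a member $\Pi$ with $v_S(\Pi)<0$.*

**Proof.** Direct expansion gives

$$
q_0=d_2(d_2^2+d_3^2)-(1+d_1+d_2)q_1-(1-d_1)q_2. \tag{8}
$$

On the ball, $|d_1|\le1/2$ and $d_2\ge0$, and $d_2=0$ only at the origin. This proves the first statement.

By the implicit function theorem, the feasible set $q_1=q_2=0$ is, near the origin, a curve

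$$
d(t)=\big(t,\ t^2+O(t^4),\ t^3+O(t^5)\big).
$$

By (8), $q_0(d(t))=O(t^6)$. A nonzero affine function vanishes along this curve to order at most $3$ at $t=0$. The order equals $3$ only for multiples of $d_3$.

Some member $\Pi$ of the cover contains $d(t_\nu)$ for a sequence $t_\nu\downarrow0$. Let $T$ be the closed convex hull of these points. The preceding observation shows that $\operatorname{aff}T=\mathbb R^3$.

Suppose that $v_S(\Pi)\ge0$, and evaluate (7) at $d(t_\nu)$. The constraint terms vanish. The other terms are nonnegative, so each is $O(t_\nu^6)$. Both factors of every nonzero square or product must therefore have order $3$. It follows that

$$
q_0+\mu_1q_1+\mu_2q_2=c\,d_3^2
$$

for some constant $c$. But the coefficient of $d_1d_3$ on the left is $-1$, a contradiction. □

By the two-dimensional result of [20], three is the smallest dimension in which this can happen for the classical CDT problem.

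## 4. Conclusion

The SDPR-SOCR gap of every feasible instance of $(\mathrm{ETR}_m)$ can be eliminated exactly by at most $\lfloor \mathrm e\,m!\rfloor$ objective-dependent subproblems, whatever the dimension and however the cuts intersect. A dimension-free bound also holds for every quadratic program with finite optimal value whose constraint Hessians span a space of dimension at most one. When they span a space of dimension two, a finite cover that eliminates the gap need not exist.

Two questions are not settled here. The first is the exact worst-case growth for $(\mathrm{ETR}_m)$, which lies between $1.09^m$ (for $m$ divisible by $11$) and $\mathrm e\,m!$. The second is whether combinations of the given cuts, as used in [17], always provide enough dividing hyperplanes.
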